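\documentclass{article}
\usepackage{amsthm,mathtools,amssymb,geometry,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\1{{\mathbf 1}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\D{{\mathcal D}}
\def\Q{{\mathcal Q}}
\def\K{{\mathcal K}}
\def\M{{\mathcal M}}
\def\A{{\mathcal A}}

\title{Synchronization rates of beta-Jacobi processes\\ at and above the critical repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two beta-Jacobi processes driven by the same Brownian motion approach each other exponentially fast in mean. We determine how much faster their trajectories do so. We consider $n\ge2$ particles, parameters $p,q>n-1$, values of $\beta$ not smaller than an explicit $\beta_c$, and two distinct, coordinatewise ordered starting points which are not vertices of the state space. For $\beta>\beta_c$, the logarithm of the inverse distance is almost surely of order $t$. For $\beta=\beta_c$, it is of order $t^2$ in probability if $|p-q|>2(n-1)$, and of order $t^3$ otherwise. In the last case we prove convergence to an explicit stable law of index $1/3$.
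\end{abstract}

\section{Introduction}

Let $n\ge2$, $p,q>n-1$ and $\beta>0$, and let $\mathbf B=(B^1,\dots,B^n)$ be a Brownian motion. The beta-Jacobi system is
\begin{align}
dX^i_t&=2\sqrt{g(X^i_t)}\,dB^i_t+\beta\Big[p-(p+q)X^i_t+\sum_{j\ne i}\frac{X^i_t(1-X^j_t)+X^j_t(1-X^i_t)}{X^i_t-X^j_t}\Big]dt\label{J}\tag{J}\\
&=2\sqrt{g(X^i_t)}\,dB^i_t+\Big[a(1-X^i_t)-bX^i_t+2\beta\sum_{j\ne i}\frac{g(X^i_t)}{X^i_t-X^j_t}\Big]dt,\qquad 1\le i\le n,\label{J2}
\end{align}
where $g(x)=x(1-x)$, $a=\beta(p-n+1)$ and $b=\beta(q-n+1)$. Set $D=\{0<x^1<\dots<x^n<1\}$. By a solution we mean a continuous adapted $\bar D$-valued process on $\R_+$ which satisfies \eqref{J}, with distinct coordinates at almost every time and a locally integrable drift. All the solutions below are driven by the same $\mathbf B$. We write $|x|=\sum_i|x^i|$, and $x\le y$ when $x^i\le y^i$ for all $i$.

Kahn \cite{Kahn} derives the uniqueness of the solution, and of the invariant law, from an exponential upper bound on the expectation of the distance
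\[
\Delta_t=|Y_t-X_t|
\]
between two solutions. We ask how far this contraction can be improved. In mean the answer is immediate: $\E\Delta_t=e^{-\beta(p+q)t}\Delta_0$ for ordered starting points. We shall see that this mean is not representative of the trajectories. Our goal is to bound $\Delta_t$ itself from below, and to match the bound from above on the logarithmic scale.

The difficulty is that a coordinate of $Y-X$ can be wiped out at an edge. If $X\le Y$ and $Y^i$ touches $0$, then $X^i=Y^i$ at that time, and only the interaction with the other particles separates them again. A lower bound has to follow the difference as it is passed from particle to particle. This is most delicate near the vertices
\[
e_k=(\underbrace{0,\dots,0}_{k},\underbrace{1,\dots,1}_{n-k}),\qquad 0\le k\le n,
\]
of $\bar D$, where every particle is close to an edge. A solution which does not start from a vertex never visits one if $\beta$ is at least
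\begin{equation}\label{betac}
\beta_c=\frac{2}{\min_{0\le k\le n}\{k(p-n+k)+(n-k)(q-k)\}}.
\end{equation}

Theorems \ref{thm:critical} and \ref{thm:above} give the following orders, for distinct ordered starting points which are not vertices.
\begin{center}
\begin{tabular}{l|l}
parameters & order of $\ln(1/\Delta_t)$\\ \hline
$\beta>\beta_c$ & $t$, almost surely\\
$\beta=\beta_c$ and $|p-q|>2(n-1)$ & $t^2$, in probability\\
$\beta=\beta_c$ and $|p-q|\le2(n-1)$ & $t^3$, with an explicit limit law
\end{tabular}
\end{center}
They also describe the explosion of the exponential rate as $\beta\downarrow\beta_c$. Corollary \ref{cor} extends the three orders, in probability, to unordered initial conditions with a joint density. The range $\beta<\beta_c$ is not treated here.

The cubic regime comes from the presence of two edges, for the following heuristic reason. At $\beta=\beta_c$, the distance $R$ to certain vertices behaves near zero like a squared Bessel process of dimension two. Hence $\int_0^tds/R_s$ is of order $t^2$, and most of it is collected while $\ln(1/R)$ is of order $t$. Near such a vertex $e_k$ with $0<k<n$, the lower and upper groups of particles collapse on their edges in turn, at rate $1/R$. Each collapse erases the difference carried by one group, and only a fraction $R^2$ of it has had time to cross the interval. So $\ln(1/\Delta_t)$ should be proportional to $\int_0^t\ln(1/R_s)\,ds/R_s$.

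We review earlier work in the rest of this introduction and state the results in Section 2. Section 3 collects general properties of the solutions. The theorems are proved in Section 4, and the known results that we use are recalled in Section 5.

\paragraph{Link with the theory of singular particle systems.}
For $\beta=1$, the system \eqref{J} comes from the matrix Jacobi process of Doumerc \cite{Doumerc}. Strong solutions were constructed by Demni \cite{Demni} for $a\wedge b>1$ and by Graczyk and Ma{\l}ecki \cite{GM} for $\beta\ge1$. Kahn \cite{Kahn} treated $\beta<1$ up to the first multiple collision at an edge, building on \cite{JK}, and constructed a stationary solution for all $a,b>0$. For the beta-Wishart system, Ma{\l}ecki \cite{Malecki} has since continued the solution through multiple collisions. The $\ell^1$ argument of \cite{GM,JK,Kahn,Malecki} bounds the mean distance from above, and the cutoff theorem of Chan-Ashing \cite{CA} concerns the law of a single solution. We have found no pathwise lower bound on $\Delta_t$ in the literature.

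We take from \cite{Kahn} the stationary solution and the identity \eqref{dv}. The comparison of a cluster at an edge with a squared Bessel process comes from \cite{JK,Kahn}; we apply it at both edges at once.

\paragraph{Link with synchronous couplings of reflected Brownian motions.}
Cranston and Le Jan \cite{CLJ} showed that such couplings do not meet in a large class of convex planar domains. Burdzy and Chen \cite{BC} showed that the distance tends to zero in polygons. Burdzy, Chen and Jones \cite{BCJ} identified an exponential rate for a class of smooth planar domains. In their formula, an excursion between two boundary points multiplies the distance by the cosine of the angle between the two tangents. Our alternating collapses are an analogue of this mechanism in which the cosine vanishes.

\paragraph{Link with other works.}
The order $t^2$ of $\int_0^tds/R_s$ is the phenomenon behind Spitzer's law for planar windings \cite{Spitzer}. Stable laws for integrals of powers of Brownian motion are classical \cite{BY}, and Lemma \ref{lem:stable} adapts the usual Feynman--Kac computation. Lemma \ref{lem:count} is a weighted form of the classical formula for the commute time of a linear diffusion. The main new tool is the functional \eqref{H}, a weighted sum of negative powers of the coordinates of $Y-X$.

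\section{Results}

Set $\kappa=\beta(p+q)$ and $L_t=\ln(1/\Delta_t)$. We call two solutions $X,Y$ an \emph{ordered pair} if they start from deterministic points $x\le y$, with $x\ne y$, neither of which is a vertex. Solutions exist from Lebesgue almost every starting point, for all our parameters (Proposition \ref{prop:kahn}).

\begin{remark}
By Lemma \ref{lem:order}, an ordered pair satisfies $\E\Delta_t=e^{-\kappa t}\Delta_0$. Thus $\kappa$ is the optimal contraction rate in mean, and the exponent $2\beta(p+q)$ printed in \cite[Lemma 3.1]{Kahn} should be read as $\beta(p+q)$. This does not affect the uniqueness statements of that paper.
\end{remark}

To the vertex $e_k$ we attach the numbers
\[
\mu_k=\beta k(p-n+k),\qquad\nu_k=\beta(n-k)(q-k),\qquad d_k=\mu_k+\nu_k,
\]
so that $\min_kd_k=2\beta/\beta_c$. Let $\K$ be the set of minimizers in \eqref{betac}, and $\M=\K\setminus\{0,n\}$. Since $d_{k+1}-d_k=\beta(4k+2+p-q-2n)$, the set $\K$ has one or two elements, and
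\[
\M\neq\emptyset\iff|p-q|\le2(n-1).
\]
We also need the constants
\begin{equation}\label{const}
\mathcal W_l(a)=\prod_{j=0}^{l-1}\frac{\Gamma(\frac{a+j\beta}2)\Gamma(\frac{(j+1)\beta}2)}{\Gamma(\frac\beta2)},\quad
\mathcal Z=\mathcal W_n(a)\prod_{j=0}^{n-1}\frac{\Gamma(\frac{b+j\beta}2)}{\Gamma(\frac{a+b+(n+j-1)\beta}2)},\quad
c_k(\beta)=\frac{\mathcal W_k(a)\mathcal W_{n-k}(b)}{\mathcal Z}.
\end{equation}
We write $c_k=c_k(\beta_c)$. For $k\in\M$ we set $\alpha_k=\frac8{\pi^2}\sin^2(\frac{\pi\mu_k}2)$, with $\mu_k$ evaluated at $\beta_c$.

\begin{theorem}[Critical repulsion]\label{thm:critical}
Assume $\beta=\beta_c$ and let $X,Y$ be an ordered pair. Almost surely, $\Delta_t>0$ for all $t$. Moreover:

(i) If $|p-q|\le2(n-1)$, then $L_t/t^3$ converges in law to a positive stable variable of index $1/3$. Precisely, for all $\lambda>0$,
\[
\lim_{t\to\infty}\E\big[e^{-\lambda L_t/t^3}\big]=\exp\Big(-\lambda^{1/3}\,\frac{\Gamma(2/3)}{\Gamma(1/3)}\sum_{k\in\M}c_k(12\alpha_k)^{1/3}\Big).
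\]

(ii) If $|p-q|>2(n-1)$, there are constants $0<c<C$, depending only on $n,p,q$, such that almost surely, for all large $t$,
\[
c\,\tau_t\le L_t\le C\tau_t,\qquad\text{where }\tau_t=\int_0^t\frac{ds}{\sum_ig(X^i_s)},
\]
and $\tau_t/t^2$ converges in law to a positive stable variable of index $1/2$.
\end{theorem}

\begin{remark}
The cubic regime already occurs for $\beta=1$ and $n=p=q=2$. Then $\M=\{1\}$, $c_1=\pi/2$ and $\alpha_1=8/\pi^2$, and the limit in (i) equals $\exp\big(-(12\pi\lambda)^{1/3}\Gamma(2/3)/\Gamma(1/3)\big)$.
\end{remark}

The distinction between the two critical regimes remains visible above $\beta_c$.

\begin{theorem}[Supercritical repulsion]\label{thm:above}
Fix $n,p,q$. For every $\beta>\beta_c$ there are constants $\kappa<\gamma_-(\beta)\le\gamma_+(\beta)<\infty$ such that, for every ordered pair, almost surely $\Delta_t>0$ for all $t$ and
\[
\gamma_-(\beta)\le\liminf_{t\to\infty}\frac{L_t}t\le\limsup_{t\to\infty}\frac{L_t}t\le\gamma_+(\beta).
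\]
They can be chosen so that, as $\epsilon=\beta/\beta_c-1$ decreases to $0$:

(i) if $|p-q|\le2(n-1)$, both are equivalent to $\epsilon^{-2}\sum_{k\in\M}\alpha_kc_k$;

(ii) if $|p-q|>2(n-1)$, both stay between two positive multiples of $\epsilon^{-1}$.
\end{theorem}

\begin{corollary}\label{cor}
Let $X,Y$ be solutions such that $(X_0,Y_0)$ is independent of $\mathbf B$ and has a density on $D\times D$. If $\beta=\beta_c$ and $|p-q|\le2(n-1)$, the limit law of Theorem \ref{thm:critical}(i) holds. If $\beta=\beta_c$ and $|p-q|>2(n-1)$, then $L_t/t^2$ is tight in $(0,\infty)$ as $t\to\infty$. If $\beta>\beta_c$, the same is true of $L_t/t$.
\end{corollary}

\begin{remark}
Some assumption on the starting points is needed. Take $n=2$, $\beta<1$ and $p=q=1+1/\beta$, so that $\beta=\beta_c$, and put $\phi^i=\arcsin\sqrt{X^i}$. Until an edge is touched,
\[
d(\phi^2\pm\phi^1)=d(B^2\pm B^1)+\beta\cot(\phi^2\pm\phi^1)\,dt.
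\]
Up to that time, two solutions started in $D$ with the same sum $\phi^1+\phi^2$ keep the same sum, and their gaps $\phi^2-\phi^1$ stay ordered. The larger gap is of Bessel type with dimension $1+\beta<2$. With positive probability it vanishes before an edge is touched, and the two solutions then meet.
\end{remark}

We do not prove that $L_t/t$ converges for $\beta>\beta_c$, nor that $L_t/\tau_t$ converges in Theorem \ref{thm:critical}(ii).

\section{Properties of the solutions}

From now on $\beta\ge\beta_c$. For It\^o processes $Z,Z'$, we denote by $\D Z\,dt$ the finite variation part of $dZ$, we write $d\langle Z,Z'\rangle=\Q(Z,Z')dt$, and $\Q(Z)=\Q(Z,Z)$. Relations between these densities hold $dt\otimes\P$ almost everywhere.

Fix $\beta_1>\beta_c$ such that $\mu_k,\nu_k<2$ for all $k\in\M$ and $\beta\le\beta_1$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $n,p,q,\beta$, and are uniform for $\beta\in[\beta_c,\beta_1]$. A subscript indicates a further dependence. The letter $\Xi$ stands for an almost surely finite random variable which may depend on everything except $t$.

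On $\bar D$ we define
\[
G(x)=\sum_ig(x^i),\quad P_k^-(x)=\sum_{i\le k}x^i,\quad P_k^+(x)=\sum_{i>k}(1-x^i),\quad R_k(x)=P_k^-(x)+P^+_k(x)=|x-e_k|.
\]
The function $G$ is $1$-Lipschitz and at most $n/4$. It satisfies $\frac12\min_kR_k\le G\le\min_kR_k$ and $G=R_k+O(R_k^2)$.

Given two solutions $X,Y$, put $v_i=Y^i-X^i$ and $m_i=X^i(1-Y^i)$. Reducing the interaction terms to a common denominator, as in \cite[Lemma 3.1]{Kahn}, gives
\begin{equation}\label{dv}
\D v_i=-\kappa v_i+2\beta\sum_{j\ne i}\frac{m_iv_j-m_jv_i}{(X^i-X^j)(Y^i-Y^j)},\qquad
\Q(v_i)=4\big(\sqrt{g(Y^i)}-\sqrt{g(X^i)}\big)^2\le4|v_i|.
\end{equation}
The denominators are positive.

\begin{lemma}\label{lem:order}
Let $X,Y$ be two solutions.

(i) We have $\D\Delta\le-\kappa\Delta$. Hence $\E\Delta_t\le e^{-\kappa t}\E\Delta_0$, and $0$ is absorbing for $\Delta$.

(ii) On $\{\Delta\le G(X)\le1/10\}$, we have $\Delta^2\le6G(X)\Q(\Delta)$.

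(iii) If $X_0\le Y_0$, then $X_t\le Y_t$ for all $t$ and $\E\Delta_t=e^{-\kappa t}\E\Delta_0$. Moreover, for almost every $t$,
\begin{equation}\label{good}
\P\big(\Delta_t>0,\ \min_iv_i(t)=0\big)=0.
\end{equation}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:standard}(i), $d|v_i|=\mathrm{sgn}(v_i)dv_i$. We have $\mathrm{sgn}(v_i)(m_iv_j-m_jv_i)\le m_i|v_j|-m_j|v_i|$, and the right-hand side is antisymmetric in $(i,j)$. It remains to sum over $i$.

(ii) On this set, $X$ and $Y$ lie within $2/10$ and $3/10$ of the same vertex, so $|g(Y^i)-g(X^i)|\ge|v_i|/2$. Also $G(Y)\le2G(X)$. By the Cauchy--Schwarz inequality,
\[
\frac{\Delta^2}4\le\frac{\Q(\Delta)}4\sum_i\big(\sqrt{g(X^i)}+\sqrt{g(Y^i)}\big)^2\le\frac{\Q(\Delta)}4\,6G(X).
\]

(iii) By \eqref{dv} and (i), $\E\sum_iv_i(t)=e^{-\kappa t}\E\Delta_0\ge\E\sum_i|v_i(t)|$. This proves the first two claims. The drift of $X^1$ on $\{X^1=0\}$ is $a>0$, and that of $1-X^n$ on $\{X^n=1\}$ is $b>0$. By Lemma \ref{lem:standard}(i), it follows that $X_t\in D$ for almost every $t$. Then \eqref{dv} shows that $\D v_i>0$ on $\{v_i=0,\Delta>0\}$. By the same lemma, this set is $dt\otimes\P$ negligible.
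\end{proof}

Fix a smooth non-increasing function $\chi$ on $(0,\infty)$ with $\chi(r)=\ln(1/r)$ for $r\le1/8$ and $\chi(r)=0$ for $r\ge1/4$. The functions $W_k=\chi(R_k)$ have disjoint supports, and their sum $W$ equals $\ln(1/G)+O(1)$. Recall that $\tau_t=\int_0^tds/G(X_s)$, so that $\tau_t\ge4t/n$.

\begin{lemma}\label{lem:vertex}
Let $X$ be a solution which almost surely does not start from a vertex. On $\{R_k(X)\le1/2\}$, the processes $P^\pm=P_k^\pm(X)$ satisfy
\begin{equation}\label{P}
\D P^-=\mu_k+O(P^-),\qquad\D P^+=\nu_k+O(P^+),\qquad\Q(P^\pm)=4P^\pm+O\big((P^\pm)^2\big).
\end{equation}
The process $X$ never visits a vertex. We have $\D W_k(X)=\ell_k(X)$ for a function $\ell_k$ which vanishes on $\{R_k\ge1/4\}$, and
\begin{equation}\label{W}
\ell_k=\frac{2-d_k}{R_k}+O(1),\qquad\Q(W_k(X))=\frac4{R_k(X)}+O(1),\qquad W(X_t)\le C\tau_t+\Xi.
\end{equation}
\end{lemma}

\begin{proof}
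Sum \eqref{J2} over $i\le k$. A pair $i<j\le k$ contributes $2\beta(1-X^i-X^j)$, and a pair $i\le k<j$ contributes $O(X^i)$. As $ka+\beta k(k-1)=\mu_k$, we obtain $\D P^-$. The computation of $\D P^+$ is symmetric, and the brackets are immediate.

It\^o's formula now gives the first two relations of \eqref{W}, up to the first visit to a vertex. Since every $d_k$ is at least $2$, we have $\D W(X)\le C$. So $s\mapsto W(X_s)+C(t-s)$ is a non-negative local supermartingale on $[0,t]$, and it cannot explode. Finally, the martingale part $M$ of $W(X)$ satisfies $\langle M\rangle_t\le C\tau_t$. Lemma \ref{lem:standard}(ii), applied to $e^{M-\langle M\rangle/2}$, gives $M_t\le\langle M\rangle_t/2+\Xi$.
\end{proof}

Let $\rho$ be the invariant law, and $S$ the stationary solution of Proposition \ref{prop:kahn}. We take $S_0$ independent of everything else.

\begin{lemma}\label{lem:stationary}
(i) Under $\rho$, the density of $R_k$ on $(0,1/2)$ is $\frac{c_k(\beta)}{\Gamma(d_k/2)}r^{d_k/2-1}(1+O(r))$.

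(ii) For $f\in L^1(\rho)$, almost surely $t^{-1}\int_0^tf(S_s)ds\to\rho(f)$.

(iii) For every solution $X$, almost surely $|X_t-S_t|/G(S_t)\to0$.
\end{lemma}

\begin{proof}
(i) Use the coordinates $x^1,\dots,x^k,1-x^{k+1},\dots,1-x^n$. On $\{R_k\le1/2\}$, the density of $\rho$ is $1+O(R_k)$ times a homogeneous function of degree $d_k/2-n$ on a cone. By Lemma \ref{lem:selberg}, the integral of this function against $e^{-R_k}$ over the cone is $c_k(\beta)$.

(ii) Let $S'$ be the solution started from an independent copy of $S_0$. For Lipschitz $f$, the covariance of $f(S_0)$ and $f(S_t)$ is $\E[f(S_0)(f(S_t)-f(S'_t))]$, which tends to $0$ by Lemma \ref{lem:order}(i). The limit in Birkhoff's theorem is therefore $\rho(f)$. This extends to $L^1(\rho)$ by density.

(iii) Here $\Delta=|X-S|$. Take $\varepsilon>0$ so small that $\Delta e^{W(S)}\le\varepsilon$ implies $\Delta\le G(S)$, and set $Z=(\Delta e^{W(S)})^\vartheta$ for some $\vartheta\in(0,1/3]$. On $\{0<Z\le\varepsilon^\vartheta\}$, Lemma \ref{lem:order}(ii) and \eqref{W} give $\Q(W(S))\le C(1+\Q(\ln\Delta))$. On this set, if $\vartheta$ is small enough,
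\[
\frac{\D Z}Z\le\vartheta\Big(C-\frac12\Q(\ln\Delta)\Big)+\vartheta^2\big(\Q(\ln\Delta)+\Q(W(S))\big)\le C.
\]
For every integer $j$, the maximal inequality and H\"older's inequality yield
\[
\P\Big(\sup_{[j,j+1]}Z\ge\varepsilon^\vartheta\Big)\le C\varepsilon^{-\vartheta}\E Z_j\le C\varepsilon^{-\vartheta}e^{-\kappa\vartheta j}\rho\big(e^{\vartheta W/(1-\vartheta)}\big)^{1-\vartheta}.
\]
The last factor is finite by (i), and the Borel--Cantelli lemma applies.
\end{proof}

We introduce the additive functionals
\[
\tau^S_t=\int_0^t\frac{ds}{G(S_s)},\qquad\A^k_t=\int_0^t\frac{W_k(S_s)}{R_k(S_s)}ds.
\]

\begin{lemma}\label{lem:stable}
Assume $\beta=\beta_c$. For $\lambda\ge0$ and $\lambda_k\ge0$, as $t\to\infty$,
\[
\E e^{-\lambda\tau^S_t/t^2}\to\exp\Big(-\sqrt{2\lambda}\sum_{k\in\K}c_k\Big),\qquad
\E\exp\Big(-\sum_{k\in\K}\frac{\lambda_k\A^k_t}{t^3}\Big)\to\exp\Big(-\frac{\Gamma(2/3)}{\Gamma(1/3)}\sum_{k\in\K}c_k(12\lambda_k)^{1/3}\Big).
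\]
\end{lemma}

\begin{proof}
All functions are evaluated along $S$. For $k\in\K$, the function $\ell_k$ is bounded. Let $\varphi$ be smooth, with $\varphi'=1$ on $(-\infty,0]$ and $\varphi'=0$ on $[1,\infty)$. By stationarity, the drift of $\varphi(W_k-z)$ has mean zero, so
\[
\rho\big(\varphi'(W_k-z)\ell_k\big)=-\tfrac12\rho\big(\varphi''(W_k-z)(4/R_k+O(1))\big).
\]
Letting $z\to\infty$ and using Lemma \ref{lem:stationary}(i), we find $\rho(\ell_k)=-2c_k\int\varphi''=2c_k$.

Let $j\in\{0,1\}$. Let $\psi_k$ be the bounded solution on $\R_+$ of $\psi''(z)=\frac12\lambda_kz^j\psi(z)$ with $\psi(0)=1$. It equals $e^{-z\sqrt{\lambda_k/2}}$ if $j=0$, and $\mathrm{Ai}((\lambda_k/2)^{1/3}z)/\mathrm{Ai}(0)$ if $j=1$. For $s\le t$, put
\[
Z_s=\prod_{k\in\K}\psi_k\Big(\frac{W_k(S_s)}t\Big)\exp\Big(-\sum_{k\in\K}\int_0^s\Big[\frac{\lambda_kW_k^j\Q(W_k)}{4t^{2+j}}+\frac{\psi_k'(0)\ell_k}t\Big]du\Big).
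\]
This process is bounded uniformly in $s$ and $t$. The second order terms cancel in It\^o's formula. Therefore $|\E Z_t-\E Z_0|$ is at most a constant times
\[
\sum_{k\in\K}\rho\big(|\psi_k'(W_k/t)-\psi_k'(0)\psi_k(W_k/t)|\big),
\]
which tends to $0$ by dominated convergence.

At $s=0$ and at $s=t$, the product in $Z_s$ tends to $1$ in probability. By Lemma \ref{lem:stationary}(ii), $t^{-1}\int_0^t\ell_k\to2c_k$. Also $\frac14W_k^j\Q(W_k)-W_k^j/R_k$ is $\rho$-integrable. Hence
\[
\E\exp\Big(-t^{-2-j}\sum_{k\in\K}\lambda_k\int_0^t\frac{W_k^j}{R_k}ds\Big)\to\exp\Big(2\sum_{k\in\K}c_k\psi'_k(0)\Big).
\]
For $j=0$ we conclude because $1/G-\sum_{k\in\K}1/R_k$ is $\rho$-integrable. For $j=1$ we use $\mathrm{Ai}'(0)/\mathrm{Ai}(0)=-3^{1/3}\Gamma(2/3)/\Gamma(1/3)$.
\end{proof}

\section{Proof of Theorems \ref{thm:critical} and \ref{thm:above}}

We first compare $L_t$ with a weighted count of alternations between the two edges, and then deduce the theorems. Two lemmas, which do not depend on these proofs, are placed at the end of the section.

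Let $X,Y$ be an ordered pair, and write $G$ for $G(X)$. For $0\le k\le n$, define
\[
r_k=P_k^-(Y)+P_k^+(X),\qquad\omega_k=\frac{P_k^-(Y)}{r_k},\qquad w_k=\chi(r_k).
\]
We call $\{1,\dots,k\}$ the lower group and $\{k+1,\dots,n\}$ the upper group. The point of mixing $X$ and $Y$ is that $v_i$ vanishes on the lower group when $\omega_k=0$, and on the upper group when $\omega_k=1$. We have
\begin{equation}\label{r}
0<G\le R_k(X)\vee R_k(Y)\le r_k\le R_k(X)+\Delta.
\end{equation}
Thus $\omega_k$ is continuous, and at any time at most one $r_k$ is less than $1/4$. On $\{r_k<1/4\}$, the processes $P^-_k(Y)$ and $P^+_k(X)$ satisfy \eqref{P}. They are driven by different coordinates of $\mathbf B$, so their bracket is zero. It follows that
\begin{equation}\label{w}
|\D w_k|+\Q(w_k)\le C/r_k,\qquad c/r_k\le e^{w_k}\le C/r_k.
\end{equation}
Lemma \ref{lem:stationary}(iii), applied to $X$ and to $Y$, shows that almost surely, as $t\to\infty$,
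\begin{equation}\label{ratio}
\frac{\Delta_t}{G(X_t)}\to0,\qquad\frac{G(X_t)}{G(S_t)}\to1,\qquad\frac{R_k(X_t)}{R_k(S_t)}\to1,\qquad\frac{r_k(t)}{R_k(S_t)}\to1.
\end{equation}

Put $\M_\beta=\M$ if $\beta\le\beta_1$, and $\M_\beta=\emptyset$ otherwise. Let $\eta\in[0,1/4]$ and $k\in\M_\beta$. At each time, one of the two groups is declared \emph{weak} for $k$. Initially it is the lower group if $\omega_k(0)\le1/2$, and the upper group otherwise. The weak group \emph{switches} from lower to upper when $\omega_k$ reaches $1-\eta$, and from upper to lower when $\omega_k$ reaches $\eta$. By continuity, a bounded time interval contains finitely many switches. Define
\[
J^{k,\eta}_t=\sum_{\text{switching times }s\le t}w_k(s),\qquad J^\eta_t=\sum_{k\in\M_\beta}J^{k,\eta}_t,\qquad
\pi_i=\exp\Big(2\sum_{k\in\M_\beta}w_k\1_{\{i\text{ is weak for }k\}}\Big).
\]
For processes which involve the weights $\pi_i$, the symbols $\D$ and $\Q$ refer to the evolution between switches.

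\begin{proposition}\label{prop:main}
Almost surely $\Delta_t>0$ for all $t$. For each $\eta\in(0,1/4]$, almost surely, for all $t$,
\begin{align}
L_t&\le2J^\eta_t+C_\eta\tau_t+\Xi,\label{up}\\
L_t&\ge2J^0_t-C\tau_t-\Xi,\label{low1}\\
L_t&\ge\kappa t+\frac1{24}\int_0^t\frac{\1_{\{G\le1/10\}}}{G}ds-\Xi\ \ge\ c\tau_t-\Xi.\label{low2}
\end{align}
\end{proposition}

\begin{proof}
Choose $\theta\in(0,1/2]$ such that $2+4\theta<d_k$ for all $k\in\{1,\dots,n-1\}\setminus\M_\beta$. A single $\theta$ works for all $\beta\in[\beta_c,\beta_1]$. Let $\Psi$ be the sum of $R_k^{-1-2\theta}$ over these $k$, and $\Phi=1/G+\Psi(X)$. Lemma \ref{lem:stationary}(i) gives $\rho(\Psi)\le C$. By Lemma \ref{lem:stationary}(ii) and \eqref{ratio},
\begin{equation}\label{Phi}
\int_0^t\Phi\,ds\le C\tau_t+\Xi.
\end{equation}
For $\delta\in(0,1]$, put $u_i=v_i+\delta$, $\sigma_i=m_iu_i^{-\theta}$, $h_i=m_i\sigma_i$ and
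\begin{equation}\label{H}
H=\sum_i\pi_i^{-\theta}h_i=\sum_i\frac{\big(X^i(1-Y^i)\big)^2}{\big(\pi_i(Y^i-X^i+\delta)\big)^\theta}.
\end{equation}
In Steps 1 and 2 we show that, with constants independent of $\delta$,
\begin{equation}\label{DH}
H\ge c_\eta G^2(\Delta+\delta)^{-\theta}\quad\text{and}\quad\D H\le C_\eta\Phi H\qquad\text{on }\Big\{\Delta\le\frac{\eta G}{2n},\ \delta\le G\Big\}.
\end{equation}
On this set we have $\Delta\le1/32$, $u_i\le2G$ and $m_i\le g(X^i)\le G$.

\smallskip\noindent\emph{Step 1: a reference particle.}
We divide the indices into \emph{near} and \emph{far} ones, and select a near index $j$.

Suppose that $r_k<1/4$ for some $k$. If $k\in\M_\beta$, the near indices form the group which is not weak. If $k\notin\M_\beta$, they form a group which contributes at least half of $r_k$. The other group is far. In both cases the near group contributes at least $\eta r_k$ to $r_k$. If it is the lower group, take $j=k$. Then $X^j\ge\eta r_k/n-\Delta\ge\eta r_k/(2n)$ and $1-Y^j\ge3/4$, so $m_j\ge c_\eta r_k$. If it is the upper group, take $j=k+1$; the same bound holds by symmetry.

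Suppose now that $r_k\ge1/4$ for all $k$. Then $G\ge1/10$ by \eqref{r}. We call every index near, and take $j$ with $g(X^j)\ge G/n$. Then $m_j\ge g(X^j)-\Delta\ge G/(2n)$.

In all cases $m_j\ge c_\eta G$, and every near index $i$ satisfies
\begin{equation}\label{near}
\pi_i=1,\qquad\max\big(|X^i-X^j|,\,|Y^i-Y^j|,\,m_i,\,u_j\big)\le C_\eta m_j.
\end{equation}
The far indices share a common weight. A far particle and a near particle are at distance at least $3/4$, both in $X$ and in $Y$. The first inequality of \eqref{DH} follows from $H\ge h_j$.

\smallskip\noindent\emph{Step 2: the drift of $H$.}
With the notation of Lemma \ref{lem:pair}, let $I_{il}=I((X^i,Y^i),(X^l,Y^l))$. It\^o's formula, \eqref{J2} and Lemma \ref{lem:pair}(a) give
\[
\D h_i\le C\sigma_i+2\beta\sum_{l\ne i}I_{il},\qquad\Q(h_i)\le Ch_i\sigma_i.
\]
By \eqref{w}, the variation of $\pi_i^{-\theta}$ adds at most $C\pi_i^{-\theta}(h_i/G+\sqrt{h_i\sigma_i/G})\le C\pi_i^{-\theta}\sigma_i$ to the drift of $\pi_i^{-\theta}h_i$.

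We keep the terms $I_{ij}+I_{ji}$ for near $i$, and $I_{ij}$ for far $i$. Among the remaining terms, those joining a near and a far index are bounded by the first part of Lemma \ref{lem:pair}(b). The others come in pairs with equal weights, and are bounded by Lemma \ref{lem:pair}(c). For some constant $C_0$, we obtain
\[
\frac{\D H}{2\beta}\le C_0\sigma_j+\sum_{i\text{ near},\ i\ne j}(C_0\sigma_i+I_{ij}+I_{ji})+\sum_{i\text{ far}}\pi_i^{-\theta}(C_0\sigma_i+I_{ij}).
\]
By \eqref{near} and Lemma \ref{lem:pair}(d), each term of the first sum is at most $C_\eta\sigma_j$. By Lemma \ref{lem:pair}(b), each term of the second sum is at most
\[
C\pi_i^{-\theta}m_i^{1-2\theta}u_j^{-\theta}\le C_\eta(\pi_iG^2)^{-\theta}\sigma_j.
\]
Far indices exist only if $r_k<1/4$ for some $0<k<n$, and then $G$, $r_k$ and $R_k(X)$ are comparable. If $k\in\M_\beta$, the far group is weak, and $\pi_iG^2\ge c$ by \eqref{w}. Otherwise $\pi_i=1$ and $G^{-1-2\theta}\le C\Psi(X)$. Since $\sigma_j=h_j/m_j\le C_\eta H/G$, this proves \eqref{DH}.

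\smallskip\noindent\emph{Step 3: positivity of $\Delta$ and proof of \eqref{up}.}
Fix a countable dense set of times satisfying \eqref{good}. For $t_0$ in this set, let
\[
\zeta=\inf\{t\ge t_0:\Delta_t\ge\eta G(X_t)/(2n)\},\qquad\zeta_\delta=\zeta\wedge\inf\{t\ge t_0:G(X_t)\le\delta\}.
\]
At a switch for $k$, the process $H$ is multiplied by at most $e^{2\theta w_k}$. Hence $H_t\exp(-2\theta J^\eta_t-C_\eta\int_0^t\Phi)$ has non-positive drift and jumps on $[t_0,\zeta_\delta)$. By \eqref{DH} and the maximal inequality, for all $z>0$,
\[
\P\Big(\sup_{t_0\le t<\zeta_\delta}\frac{c_\eta G(X_t)^2}{(\Delta_t+\delta)^\theta}\,e^{-2\theta J^\eta_t-C_\eta\int_0^t\Phi}>z\ \Big|\ \mathcal F_{t_0}\Big)\le\frac1z\sum_iv_i(t_0)^{-\theta}.
\]
The right-hand side is almost surely finite on $\{\Delta_{t_0}>0\}$. As $\delta\downarrow0$, the time $\zeta_\delta$ increases to $\zeta$, because $X$ avoids the vertices. By monotone convergence, almost surely on $\{\Delta_{t_0}>0\}$,
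\begin{equation}\label{local}
\theta L_t\le2\theta J^\eta_t+C_\eta\int_0^t\Phi\,ds+2\ln\frac1{G(X_t)}+\Xi\qquad\text{for }t_0\le t<\zeta.
\end{equation}

If $\Delta$ had a first zero $T<\infty$, continuity and $G(X_T)>0$ would provide some $t_0<T$ in our set with $\zeta>T$. This contradicts \eqref{local}, so $\Delta$ never vanishes. By \eqref{ratio}, almost surely $\zeta=\infty$ for some $t_0$. Now \eqref{up} follows from \eqref{local}, \eqref{Phi} and the last bound in \eqref{W}.

\smallskip\noindent\emph{Step 4: proof of \eqref{low1}.}
Use the weights corresponding to $\eta=0$, and let $U=\sum_i\pi_iv_i\ge\Delta$. If $r_k\ge1/4$ for all $k\in\M_\beta$, then $\D U=-\kappa U$. Suppose that $r_k<1/4$ for some $k\in\M_\beta$, and let $V^-$ and $V^+$ be the sums of the $v_i$ over the lower and upper groups. In \eqref{dv} the terms inside a group cancel, and $m_i\le r_k$. Hence $\D V^\pm\le Cr_kV^\mp$. Moreover
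\[
|\Q(r_k,V^-)|\le4\sum_{i\le k}\sqrt{g(Y^i)}\,\big|\sqrt{g(Y^i)}-\sqrt{g(X^i)}\big|\le4V^-,
\]
and likewise for $V^+$. If the lower group is weak, then $U=e^{2w_k}V^-+V^+$, and \eqref{w} gives $\D U\le CU/r_k\le CU/G$. The other case is symmetric.

At a switch from lower to upper we have $\omega_k=1$, hence $V^+=0$. So $U$ is multiplied by exactly $e^{-2w_k}$, and the same holds at the opposite switch. Therefore $U_te^{2J^0_t-C\tau_t}$ is a non-negative local supermartingale. It is almost surely bounded, which gives \eqref{low1}.

\smallskip\noindent\emph{Step 5: proof of \eqref{low2}.}
The process $\sqrt{\Delta_t}\exp(\frac{\kappa t}2+\frac18\int_0^t\Q(\ln\Delta)ds)$ is a non-negative local martingale, so it is almost surely bounded. By \eqref{ratio}, $\Delta\le G$ after a finite time. It remains to apply Lemma \ref{lem:order}(ii).
\end{proof}

For $k\in\M_\beta$ and $\eta\in[0,1/4]$, set
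\begin{equation}\label{T}
T_{k,\eta}=\frac14\,\frac{\Gamma(\mu_k/2)\Gamma(\nu_k/2)}{\Gamma(d_k/2)}\int_\eta^{1-\eta}z^{-\mu_k/2}(1-z)^{-\nu_k/2}dz,\qquad
N_t=\int_0^t\frac{1+W(X_s)^2}{G(X_s)}ds.
\end{equation}
The number $T_{k,\eta}$ is positive and continuous in $(\eta,\beta)\in[0,1/4]\times[\beta_c,\beta_1]$. At $\beta=\beta_c$ we have $\mu_k+\nu_k=2$, and Euler's reflection formula gives $2/T_{k,0}=\alpha_k$.

Let $N^S$ be defined like $N$, with $S$ in place of $X$. Since $r\chi'(r)$ is bounded, \eqref{ratio} implies that almost surely
\[
\tau_t\sim\tau^S_t,\qquad N_t\sim N^S_t,\qquad\int_0^t\frac{w_k}{r_k}ds=(1+o(1))\A^k_t+o(\tau^S_t).
\]
We combine \eqref{up} and \eqref{low1} with Lemma \ref{lem:count}. For each $\eta\in(0,1/4]$, almost surely, for all large $t$,
\begin{equation}\label{master}
\begin{aligned}
L_t&\ge(1-o(1))\sum_{k\in\M_\beta}\frac{2\A^k_t}{T_{k,0}}-C\tau^S_t-\Xi\,(N^S_t)^{2/3},\\
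L_t&\le(1+o(1))\sum_{k\in\M_\beta}\frac{2\A^k_t}{T_{k,\eta}}+C_\eta\tau^S_t+\Xi\,(N^S_t)^{2/3}.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
The positivity of $\Delta$ is part of Proposition \ref{prop:main}.

(i) By Lemma \ref{lem:stable}, $\tau^S_t/t^2$ and $\A^k_t/t^3$ are tight as $t\to\infty$. The maximal inequality for $s\mapsto W(S_s)+C(t-s)$ shows that $t^{-1}\sup_{s\le t}W(S_s)$ is tight, and hence so is $N^S_t/t^4$. After division by $t^3$, the error terms in \eqref{master} therefore tend to $0$ in probability. Letting $t\to\infty$ and then $\eta\to0$, we get
\begin{equation}\label{equiv}
t^{-3}\Big(L_t-\sum_{k\in\M}\alpha_k\A^k_t\Big)\to0\quad\text{in probability}.
\end{equation}
We conclude by Lemma \ref{lem:stable}, with $\lambda_k=\lambda\alpha_k$ for $k\in\M$ and $\lambda_k=0$ otherwise.

(ii) Here $\M=\emptyset$, so $J^\eta=0$. The bounds follow from \eqref{low2} and from \eqref{up} with $\eta=1/4$. The limit law of $\tau_t\sim\tau^S_t$ is given by Lemma \ref{lem:stable}.
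\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Now every $d_k$ exceeds $2$, so $(1+W^2)/G$ is $\rho$-integrable. By Lemma \ref{lem:stationary}(ii), \eqref{low2} and \eqref{master}, we may take
\begin{align*}
\gamma_-&=\max\Big\{\kappa+\frac1{24}\rho\Big(\frac{\1_{\{G\le1/20\}}}G\Big),\ \sum_{k\in\M_\beta}\frac{2\rho(W_k/R_k)}{T_{k,0}}-C\rho(1/G)\Big\},\\
\gamma_+&=\inf_{0<\eta\le1/4}\Big\{\sum_{k\in\M_\beta}\frac{2\rho(W_k/R_k)}{T_{k,\eta}}+C_\eta\rho(1/G)\Big\}.
\end{align*}
For $k\in\K$ we have $d_k/2=1+\epsilon$. By Lemma \ref{lem:stationary}(i), both $\rho(1/G)$ and $\rho(\1_{\{G\le1/20\}}/G)$ are of exact order $\epsilon^{-1}$ as $\epsilon\downarrow0$, while
\[
\rho(W_k/R_k)\sim c_k\int_0^1r^{\epsilon-1}\ln(1/r)\,dr=c_k\epsilon^{-2}.
\]
The constants $C$ and $C_\eta$ are uniform on $[\beta_c,\beta_1]$. If $\M=\emptyset$, this gives (ii). Otherwise we get (i) by letting $\epsilon\to0$ and then $\eta\to0$.
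\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $X^x$, $x\in D_0$, be the solutions given by Proposition \ref{prop:kahn}, and $L^{x,y}_t=-\ln|X^x_t-X^y_t|$. In the three cases of the statement, define $(\underline L_t,\overline L_t)$ respectively as
\[
\Big(\sum_{k\in\M}\alpha_k\A^k_t-\varepsilon t^3,\ \sum_{k\in\M}\alpha_k\A^k_t+\varepsilon t^3\Big),\qquad\Big(\frac c2\tau^S_t,\ 2C\tau^S_t\Big),\qquad\Big(\frac{\gamma_-}2t,\ 2\gamma_+t\Big),
\]
with $\varepsilon>0$ arbitrary and $c,C$ as in Theorem \ref{thm:critical}(ii). These processes do not depend on the starting points. By \eqref{equiv} and the two theorems, for every ordered pair, $L_t-\underline L_t$ and $\overline L_t-L_t$ tend to $+\infty$ in probability. It suffices to show that $\P(\underline L_t\le L^{x,y}_t\le\overline L_t)\to1$ in Lebesgue measure on $D\times D$.

For $x,y\in D_0$, choose distinct $z,z'\in D_0$ with $z\le x\le z'$ and $z\le y\le z'$. Lemma \ref{lem:order}(iii) gives $L^{x,y}_t\ge L^{z,z'}_t$, which settles the lower bound.

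For the upper bound, fix $x\in D_0$ and a line parallel to $(1,\dots,1)$. Let $\mathsf l_t$ be the length of the set of $y\in D_0$ on this line such that $L^{x,y}_t>\overline L_t$. Two points $y,y'$ of this set are ordered, and they satisfy $L^{y,y'}_t>\overline L_t-\ln2$. Hence
\[
\E\,\mathsf l_t^2\le\iint\P\big(L^{y,y'}_t>\overline L_t-\ln2\big)\,dy\,dy'\to0.
\]
We finish by integrating $\E\,\mathsf l_t$ over the lines and over $x$.
\end{proof}

It remains to prove the two lemmas used above. The first one is deterministic. Let $0<\theta\le1/2$ and $0<\delta\le1$. For $z=(x,y)$ with $0\le x\le y\le1$ and $y-x\le1/10$, set
\[
m=x(1-y),\qquad u=y-x+\delta,\qquad\sigma=mu^{-\theta},\qquad h=m^2u^{-\theta},
\]
and $\mathsf Kh=g(x)h_{xx}+2\sqrt{g(x)g(y)}\,h_{xy}+g(y)h_{yy}$, where subscripts denote partial derivatives. Let $z'=(x',y')$ be a second such point, and let $m',u',\sigma',h'$ be the corresponding values. We assume that $\xi=x-x'$ and $\tilde\xi=y-y'$ satisfy $\xi\tilde\xi>0$, and define
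\[
I(z,z')=\frac{g(x)h_x(z)}\xi+\frac{g(y)h_y(z)}{\tilde\xi}.
\]

\begin{lemma}\label{lem:pair}
Let $C_0\ge1$. The following hold with $C$ depending only on $\theta$, and $C'$ only on $\theta$ and $C_0$.

(a) We have $(\sqrt{g(x)}h_x+\sqrt{g(y)}h_y)^2\le Ch\sigma$ and $|\mathsf Kh|\le C\sigma$. For $f\in C^1([0,1])$, we have $|f(x)h_x+f(y)h_y|\le C\|f\|_{C^1}\sigma$.

(b) If $|\xi|,|\tilde\xi|\ge1/5$, then $I(z,z')\le C\sigma$ and $C_0\sigma+I(z,z')\le C'm^{1-2\theta}(u')^{-\theta}$.

(c) In all cases, $I(z,z')+I(z',z)\le C(\sigma+\sigma')$.

(d) If $\max(|\xi|,|\tilde\xi|,m,u')\le C_0m'$, then $C_0\sigma+I(z,z')+I(z',z)\le C'\sigma'$.
\end{lemma}

\begin{proof}
Both $g(x)$ and $g(y)$ lie between $m$ and $m+u$.

(a) By continuity we may assume $m>0$. The function $h$ is a product of powers of the affine functions $x$, $1-y$ and $u$. In the direction $(\sqrt{g(x)},\sqrt{g(y)})$, each of them has a logarithmic derivative of modulus at most $m^{-1/2}$. For $u$, this follows from $|\sqrt{g(y)}-\sqrt{g(x)}|\le u/(2\sqrt m)$. The first and second derivatives of $h$ in this fixed direction are thus bounded by $Ch/\sqrt m$ and $Ch/m$. This proves the first two claims. The third one follows from
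\[
f(x)h_x+f(y)h_y=2\sigma\big(f(x)(1-y)-f(y)x\big)-\theta h\,\frac{f(y)-f(x)}u.
\]

(b) Put
\[
A=g(x)h_x=h\Big(2(1-x)+\frac{\theta g(x)}u\Big),\qquad E=g(x)h_x+g(y)h_y=h(1-x-y)\Big(2-\theta\,\frac{y-x}u\Big).
\]
Since $\tilde\xi-\xi=u-u'$, we have
\begin{equation}\label{I}
I(z,z')=\frac{A(u-u')+\xi E}{\xi\tilde\xi},\qquad\theta hm\le Au\le h(3u+m),\qquad|E|\le2h.
\end{equation}
Under the assumption of (b), this gives $I(z,z')\le\sigma(C-\theta m^2u'/u)$. If $C_0\sigma+I(z,z')>0$, then $1/u\le(C_0+C)/(\theta m^2u')$, and so $\sigma\le C'm^{1-2\theta}(u')^{-\theta}$.

(c) By symmetry assume $x<x'$ and $y<y'$. If $x<1/3$ and $y'>2/3$, then (b) applies to both terms. Otherwise, on the segment joining $z$ and $z'$, the function $m$ is at most $x'(1-y)\le3(m\vee m')$. Integrating derivatives along this segment, we see that $I(z,z')+I(z',z)$ is the average over the segment of
\[
\partial_x\big(g(x)h_x\big)+\partial_y\big(g(y)h_y\big)+\Big(\frac{\tilde\xi}\xi g(x)+\frac\xi{\tilde\xi}g(y)\Big)h_{xy}.
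\]
The last coefficient may be very large, but it multiplies a non-positive quantity:
\[
h_{xy}=-h\Big[\Big(\frac2x+\frac\theta u\Big)\Big(\frac2{1-y}+\frac\theta u\Big)+\frac\theta{u^2}\Big]\le0.
\]
As the coefficient is at least $2\sqrt{g(x)g(y)}$, the integrand is at most $\mathsf Kh+(1-2x)h_x+(1-2y)h_y$. By (a), this is at most $Cmu^{-\theta}$. Since $u$ is affine and positive, the average of $u^{-\theta}$ is at most $2(u\vee u')^{-\theta}$. Finally, $(m\vee m')(u\vee u')^{-\theta}\le\sigma+\sigma'$.

(d) Let $M\ge C_0$ be a constant to be chosen. If $\sigma\le M\sigma'$, the claim follows from (c). Otherwise
\[
u'/u>(Mm'/m)^{1/\theta}\ge(Mm'/m)^2\ge1.
\]
By \eqref{I}, $Au'\ge\theta\sigma m^2u'/u\ge\theta M^2\sigma(m')^2$. We also have $u\le u'\le C_0m'$ and $h+h'\le2C_0\sigma m'$. Writing $A'$ for the value of $A$ at $z'$ and using \eqref{I} again,
\[
\xi\tilde\xi\,\big(I(z,z')+I(z',z)\big)\le-Au'+Au+A'u'+2|\xi|(h+h')\le(12C_0^2-\theta M^2)\,\sigma(m')^2.
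\]
Since $0<\xi\tilde\xi\le C_0^2(m')^2$, the choice $\theta M^2=12C_0^2+C_0^3$ gives $I(z,z')+I(z',z)\le-C_0\sigma$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $k\in\M_\beta$ and $\eta\in[0,1/4]$. With the notation \eqref{T}, almost surely, for all $t$,
\[
\Big|T_{k,\eta}J^{k,\eta}_t-\int_0^t\frac{w_k}{r_k}ds\Big|\le C\tau_t+\Xi\,(1+N_t^{2/3}).
\]
\end{lemma}

\begin{proof}
We drop the index $k$. On $\{r<1/4\}$, It\^o's formula and \eqref{P} give
\begin{equation}\label{omega}
\D\omega=\frac{\mu(1-\omega)-\nu\omega}r+O(g(\omega)),\qquad\Q(\omega)=\frac{4g(\omega)}r+O(g(\omega)^2),\qquad\Q(\omega,w)=O(g(\omega)).
\end{equation}
Let $\mathsf s(z)=z^{-\mu/2}(1-z)^{-\nu/2}$, and define $f_-$ and $f_+$, up to additive constants, by
\[
f_-'(z)=\mathsf s(z)\int_0^z\frac{dy}{2g(y)\mathsf s(y)},\qquad f_+'(z)=-\mathsf s(z)\int_z^1\frac{dy}{2g(y)\mathsf s(y)}.
\]
Both solve $2gf''+(\mu(1-z)-\nu z)f'=1$. The function $f_-$ is smooth on $[0,1)$, and $f_+$ is smooth on $(0,1]$. As $0<\mu,\nu<2$, the functions $f_\pm$, $gf'_\pm$ and $g^2f''_\pm$ are bounded. By \eqref{T}, $f_--f_+$ increases by $2T_\eta$ between $\eta$ and $1-\eta$. We choose the constants so that $f_-(1/2)=0$ and so that $f_--f_+$ equals $-T_\eta$ at $\eta$ and $T_\eta$ at $1-\eta$.

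Assume first that $\eta>0$. None of the constants below depends on $\eta$. Let $F=f_-(\omega)$ when the lower group is weak, and $F=f_+(\omega)$ otherwise. Then $F$ is bounded and jumps by $-T_\eta$ at each switch. By \eqref{omega}, on $\{r<1/4\}$ we have $\D F=1/r+O(1)$ and $\Q(F,w)=O(1)$. Together with \eqref{w}, this gives $\D(wF)=w/r+O(1/r)$ everywhere. Hence
\begin{equation}\label{err}
\mathcal E_t:=\Big(\Big|T_\eta J^\eta_t-\int_0^t\frac wr\,ds\Big|-C\big(w(0)+w(t)+\tau_t\big)\Big)_+\le|M_t|,
\end{equation}
where $M$ is a continuous local martingale with $M_0=0$ and $\Q(M)\le2w^2\Q(F)+C/r$.

To control $\Q(F)$, let $\tilde F=f_-(1-\eta)-f_-(\omega)$ when the lower group is weak, and $\tilde F=f_+(\eta)-f_+(\omega)$ otherwise. Take a constant $C_1\ge\tilde F^2$ and put $Z=w^2(C_1-\tilde F^2)\ge0$. Since $\tilde F$ vanishes just before each switch, the jumps of $Z$ are non-positive. The preceding estimates give
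\[
\D Z\le-w^2\Q(F)+C(1+w^2)/r.
\]
By \eqref{r}, $\int_0^t(1+w^2)/r\,ds\le N_t$. Let $t_j=\inf\{t:N_t\ge2^j\}$. After localization, we obtain $\E\int_0^{t_j}w^2\Q(F)ds\le Z_0+C2^j$. Doob's inequality and \eqref{err} then yield
\begin{equation}\label{doob}
\E\sup_{t\le t_j}\mathcal E_t^2\le C\big(w(0)^2+2^j\big).
\end{equation}

Since $\omega$ is continuous, an induction on $l$ shows that, as $\eta\downarrow0$, the $l$-th switching time increases to the $l$-th switching time for $\eta=0$. Thus $J^\eta_t\to J^0_t$ for every $t$. By Fatou's lemma, \eqref{doob} also holds for $\eta=0$.

By \eqref{doob} and the Borel--Cantelli lemma, almost surely $\sup_{t\le t_j}\mathcal E_t\le2^{2j/3}$ for all large $j$. So $\mathcal E_t\le\Xi(1+N_t^{2/3})$. We conclude with $w(t)\le W(X_t)\le C\tau_t+\Xi$.
\end{proof}

\section{Appendix}

The first assertion of the next statement is \cite[Proposition 2.6]{Kahn}. The others follow from it by pathwise uniqueness, the Yamada--Watanabe theorem and Fubini's theorem.

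\begin{proposition}\label{prop:kahn}
Let $a,b,\beta>0$, and let $\rho$ be the probability measure on $D$ with density
\[
\frac1{\mathcal Z}\prod_i(x^i)^{a/2-1}(1-x^i)^{b/2-1}\prod_{i<j}(x^j-x^i)^\beta.
\]
If $S_0$ has law $\rho$ and is independent of $\mathbf B$, then \eqref{J} has a unique strong solution $S$ on $\R_+$ started from $S_0$, and $S_t$ has law $\rho$ for all $t$. The process $S$ is stationary. There is a set $D_0\subset D$ of full Lebesgue measure and a jointly measurable family $(X^x)_{x\in D_0}$ of strong solutions with $X^x_0=x$.
\end{proposition}

The Selberg integral and its Laguerre form can be found in \cite[Chapter 4]{Forrester}. We state them for ordered variables.

\begin{lemma}\label{lem:selberg}
The constant $\mathcal Z$ of \eqref{const} normalizes $\rho$, and
\[
\int_{0<x^1<\dots<x^l}\prod_i(x^i)^{a/2-1}e^{-x^i}\prod_{i<j}(x^j-x^i)^\beta\,dx=\mathcal W_l(a).
\]
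\end{lemma}

Part (i) below follows from \cite[Lemma IX.3.3]{RY} and Tanaka's formula. Part (ii) is the maximal inequality for non-negative supermartingales \cite[Chapter II]{RY}.

\begin{lemma}\label{lem:standard}
(i) Let $Z$ be an It\^o process with $\Q(Z)\le C|Z|$. Its local time at $0$ vanishes, so $d|Z|=\mathrm{sgn}(Z)dZ$. If moreover $Z\ge0$, then $\D Z=0$ almost everywhere on $\{Z=0\}$.

(ii) A non-negative right-continuous local supermartingale $Z$ satisfies $\P(\sup_tZ_t\ge z\mid\mathcal F_0)\le Z_0/z$ for all $z>0$. In particular, it is almost surely bounded.
\end{lemma}

\begin{thebibliography}{BCJ06}

\bibitem[BY87]{BY} Ph. Biane and M. Yor, \emph{Valeurs principales associ\'ees aux temps locaux browniens}, Bull. Sci. Math. \textbf{111} (1987), 23--101.

\bibitem[BC02]{BC} K. Burdzy and Z.-Q. Chen, \emph{Coalescence of synchronous couplings}, Probab. Theory Related Fields \textbf{123} (2002), 553--578.

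\bibitem[BCJ06]{BCJ} K. Burdzy, Z.-Q. Chen and P. Jones, \emph{Synchronous couplings of reflected Brownian motions in smooth domains}, Illinois J. Math. \textbf{50} (2006), 189--268.

\bibitem[CA26]{CA} S. Chan-Ashing, \emph{On the cutoff phenomenon for Dyson--Jacobi processes}, arXiv:2601.20390.

\bibitem[CLJ90]{CLJ} M. Cranston and Y. Le Jan, \emph{Noncoalescence for the Skorohod equation in a convex domain of $\R^2$}, Probab. Theory Related Fields \textbf{87} (1990), 241--252.

\bibitem[Dem10]{Demni} N. Demni, \emph{$\beta$-Jacobi processes}, Adv. Pure Appl. Math. \textbf{1} (2010), 325--344.

\bibitem[Dou05]{Doumerc} Y. Doumerc, \emph{Matrices al\'eatoires, processus stochastiques et groupes de r\'eflexions}, Ph.D. thesis, Universit\'e Toulouse III, 2005.

\bibitem[For10]{Forrester} P. J. Forrester, \emph{Log-gases and random matrices}, Princeton University Press, 2010.

\bibitem[GM14]{GM} P. Graczyk and J. Ma{\l}ecki, \emph{Strong solutions of non-colliding particle systems}, Electron. J. Probab. \textbf{19} (2014), no.~119.

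\bibitem[JK22]{JK} B. Jourdain and E. Kahn, \emph{Strong solutions to a beta-Wishart particle system}, J. Theoret. Probab. \textbf{35} (2022); arXiv:2003.08699.

\bibitem[Kah21]{Kahn} E. Kahn, \emph{Strong solutions to beta-Jacobi processes}, arXiv:2104.10142.

\bibitem[Ma{\l}26]{Malecki} J. Ma{\l}ecki, \emph{Generalized Bessel--Dunkl diffusions}, arXiv:2605.23529.

\bibitem[RY99]{RY} D. Revuz and M. Yor, \emph{Continuous martingales and Brownian motion}, third edition, Springer, 1999.

\bibitem[Spi58]{Spitzer} F. Spitzer, \emph{Some theorems concerning 2-dimensional Brownian motion}, Trans. Amer. Math. Soc. \textbf{87} (1958), 187--197.

\end{thebibliography}
\end{document}
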